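# Identification and Stability of Elliptical Distributions from the Halfspace Depth Distribution Function

Claude

*Autonomous unpublished manuscript*

## Abstract

For a random vector $X$ with distribution $F$ on $\mathbb R^d$, the halfspace depth $D=D(X,F)$ has a univariate distribution, on which the depth quantiles and the Lorenz curve for tailweight are based. Here we ask how much of $F$ this distribution retains. For $d\ge2$, it determines a nonsingular elliptical distribution with no mass at its center up to affine equivalence, without assumptions on densities, moments or tails. The laws that occur are exactly those on $[0,1/2]$ with $P(D<z)>2z$ for $0<z<1/2$, and every distribution vanishing on hyperplanes shares its depth distribution with exactly one such elliptical type. The Lorenz curve determines the type among those whose support contains the center, but not in general.

At the normal distribution, the stability of this identification depends sharply on the dimension. The influence functions of the depth quantiles span all radial scores orthogonal to rescaling if and only if $d\le13$. Within the elliptical class, the inverse map has modulus of continuity $\varepsilon^{\kappa+o(1)}$ at the normal in Kolmogorov distance, where $\kappa=1$ for $d\le9$ and $\kappa=1-\cos(4\pi/(d-1))$ for $d\ge10$. An application to estimation from the sample depths alone is given.

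*AMS 2020 Subject Classification*: Primary 62H05, Secondary 62G35, 62E10.

*Key words and phrases*: halfspace depth; depth quantiles; Lorenz curve; elliptical distributions; influence functions; identifiability.

## 1 Introduction

Depth functions rank the points of $\mathbb R^d$ from the center of a distribution outward, and so carry methods based on order and quantiles into multivariate analysis. The best known is the *halfspace depth* of Tukey [13]. General accounts are given by Liu, Parelius and Singh [10], Zuo and Serfling [16], and Nagy, Schütt and Werner [12]. The standard facts needed here are collected in an Appendix.

Depth is often reported through one-dimensional curves. Some of these, such as the scale and kurtosis curves, use volumes of central regions. Others use only the *depth distribution function*, that is, the law of the depth of a random observation. Examples are the depth quantile function and the Lorenz curve of [10]. Wang and Serfling [15] derive the influence functions (IF's) of the depth distribution and depth quantile functions, which describe their response to a change in the underlying distribution.

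We ask the converse question: *what can be recovered from the depth distribution, and how stably?* On the line nothing can be recovered, since for every continuous distribution the depth is uniform on $[0,1/2]$. In higher dimension too, a histogram of depths records no positions, lengths or volumes. An elliptical distribution, however, is itself described up to affine maps by one univariate law, so this is the natural class in which to pose the question.

To formulate the setting, let $D(x,F)$ be the infimum of $F(C)$ over closed halfspaces $C$ containing $x$, and let $F_D$ be the cdf of $D(X,F)$ for $X\sim F$. We call $F$ *elliptical* if it satisfies

**Condition A.**

(i) $d\ge2$ and $X=\mu+RAU$, with $A$ nonsingular and $U$ uniform on the unit sphere, and

(ii) $R$ is independent of $U$, and $P(R>0)=1$.

The *type* of $F$ is the law of $R$ up to a scale factor. By affine invariance we may take $X=RU$. Put
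$$m=(d-1)/2,\qquad b=\Gamma(d/2)/\sqrt\pi .$$
Then $|U_1|$ has density $\psi(w)=2b(1-w^2)^{m-1}/\Gamma(m)$ on $(0,1)$, and we write $\Psi(w)=P(|U_1|\ge w)$. We have
$$2D(x,F)=g(|x|),\qquad g(\rho)=E\,\Psi(\rho/R),$$
where $g$ is continuous, $g(0)=1$, and $g$ is strictly decreasing wherever it is positive.

Represent $R$ as $r(V)$, with $V$ uniform on $(0,1)$ and $r$ nonincreasing and right-continuous. Let $H_F$ be the cdf of $2D(X,F)$ and $G_F$ its right-continuous quantile function. Then
$$G_F(p)=g(r(p))=\int_0^p\Psi\Big(\frac{r(p)}{r(t)}\Big)\,dt,\qquad 0<p<1.\tag{1}$$
Our problem is to solve this nonlinear equation for $r$. The laws of $D$ for which it has a solution turn out to be those satisfying

**Condition B.** $0\le D\le1/2$, and $P(D<z)>2z$ for $0<z<1/2$.

Equivalently, the right-continuous quantile function $G$ of $2D$ satisfies $0\le G(p)<p$ on $(0,1)$.

For stability we work at the standard normal distribution $F_0$, whose associated quantities carry the subscript $0$. We measure the distance of a type from the normal by
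$$\Delta(F)=\inf_{\sigma>0}\ \sup_{\rho>0}\,|P(\sigma R\le\rho)-P(R_0\le\rho)|,$$
and we put
$$\kappa_d=\begin{cases}1,&2\le d\le9,\\[2pt] 1-\cos\dfrac{4\pi}{d-1},&d\ge10.\end{cases}$$
In Sections 2, 3 and 4, respectively, we prove the following for $d\ge2$.

(a) The map $F\mapsto F_D$ is a bijection from elliptical types onto the laws satisfying Condition B. Every distribution vanishing on hyperplanes has the depth distribution of exactly one elliptical type.

(b) At $F_0$, the IF's of the depth quantiles span all radial scores orthogonal to rescaling if and only if $d\le13$. For $d\ge14$ they miss exactly $2\lfloor(d-2)/12\rfloor$ further directions, which we find explicitly.

(c) Among elliptical $F$ whose depth distribution is within $\varepsilon$ of that of $F_0$, the supremum of $\Delta(F)$ is $\varepsilon^{\kappa_d+o(1)}$ for Kolmogorov distance and $\varepsilon^{\min\{1,2\kappa_d\}+o(1)}$ for Hellinger distance.

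In qualitative terms, *the depth distribution always identifies an elliptical type, but near the normal it does so very weakly in high dimension*. We have $\kappa_{13}=1/2$, $\kappa_{50}\approx0.033$, and $\kappa_d\sim8\pi^2/d^2$.

Earlier characterization results take as given the depth as a function of location. Kong and Zuo [8] recover $F$ from smooth depth contours, and Nagy [11] shows that recovery can fail in general; see also [12]. We know of no earlier identification result that uses only the law of the halfspace depth. The closest work on the range in (a) is that of Bertschinger, Passweg and Schnider [2], who characterize the depth histograms of finite point sets in general position. Condition B is a population counterpart of their inequalities.

In logarithmic coordinates, (1) is a convolution equation of travelling wave type with nonlinearity $H_F$. The linear case is the integrated Cauchy functional equation of Lau and Rao [9]. The nonlinear uniqueness theory of Diekmann and Kaper [5], extended in [1], rests on linearization at zero. It does not cover our problem, since $H_F$ may be discontinuous, and already at the normal it has infinite slope at zero. The mechanism in (b), a complex characteristic root crossing the line $\operatorname{Re}\lambda=1/2$, has a known analogue in random search trees [4].

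We close this introduction with two cases in which (1) can be handled directly.

**Example** *Dimension three, and Pareto tails.*

*Dimension three.* Here $\Psi(w)=1-w$, so (1) reads $p-G_F(p)=r(p)J(p)$ with $J(p)=\int_0^pdt/r(t)$. Thus $J'/J=1/(p-G_F(p))$, and
$$r(p)\ \propto\ (p-G_F(p))\exp\Big\{-\int_{1/2}^p\frac{dt}{t-G_F(t)}\Big\}.$$

*Pareto tails.* Let $P(R>\rho)=\rho^{-a}$ for $\rho\ge1$. Then (1) gives $G_F(p)=p\,E|U_1|^a$. The depth is uniform on an interval whose length determines $a$. The Lorenz curve discards this length, and equals $p^2$ for *every* tail index $a>0$. Section 2.3 shows that the Lorenz curve never loses more than this one parameter. □

## 2 The depth distribution function of an elliptical distribution

Below, $c$ and $C$ denote positive constants which may change from line to line. In this section they depend only on $d$. We shall need the following bounds for $\Psi$.

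**Lemma 2.1** *For $0<w<w'\le1$ and $\xi=1-w/w'$,*
$$c\,\xi^m\le\frac{\Psi(w)-\Psi(w')}{w'-w}\le C\xi^{-1/2}.$$
*Equivalently, $c\,w'\xi^{m+1}\le\Psi(w)-\Psi(w')\le Cw'\xi^{1/2}$.*

**Proof.** We have $c(1-t)^m\le\psi(t)\le C(1-t)^{-1/2}$. The lower bound is decreasing in $t$, so its average over $[w,w']$ is at least its average over $[w,1]$. For the increasing upper bound the reverse holds. The difference quotient therefore lies between $c(1-w)^m$ and $C(1-w)^{-1/2}$. Now use $1-w\ge\xi$. ■

### 2.1 Determination of the type

The first theorem is local: the lower tail of the depth distribution already determines the tail of $R$ up to scale. The difficulty is that nothing is known about $r$ near $p=0$. Following a familiar device of potential theory, we divide one solution by the sum of two, and then apply a maximum principle to the resulting bounded function.

**Theorem 2.1** *Let $F_1$ and $F_2$ satisfy Condition A in the same dimension, and let $0<p_0\le1$. If $G_{F_1}=G_{F_2}$ on $(0,p_0)$, then $r_1/r_2$ is constant on $(0,p_0)$. In particular, $F_1$ and $F_2$ have the same depth distribution if and only if they are of the same type.*

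**Proof.** Put
$$x=\frac1{r_1}+\frac1{r_2},\qquad \chi=\frac{1/r_1}{x}\in(0,1),\qquad \nu(dt)=x(t)\,dt.$$
Since $x$ is nondecreasing, $\nu(0,p)$ is finite for $p<1$. For $t<p<p_0$, let $w_i=r_i(p)/r_i(t)$ and $\delta=\chi(t)-\chi(p)$. Then
$$w_1=\frac{x(t)\chi(t)}{x(p)\chi(p)},\qquad w_2=\frac{x(t)(1-\chi(t))}{x(p)(1-\chi(p))},$$
whence
$$w_1-w_2=\frac{x(t)\,\delta}{x(p)\chi(p)(1-\chi(p))},\qquad 1-\frac{\min\{w_1,w_2\}}{\max\{w_1,w_2\}}\ge|\delta|.$$
Define $\Theta(p,t)=[\Psi(w_2)-\Psi(w_1)]\,x(p)\chi(p)(1-\chi(p))/x(t)$. By (1) and the hypothesis,
$$\int_0^p\Theta(p,t)\,\nu(dt)=0,\qquad 0<p<p_0.\tag{2}$$
By Lemma 2.1, $\Theta(p,t)$ has the sign of $\delta$, and
$$c|\delta|^{m+1}\le|\Theta(p,t)|\le C|\delta|^{1/2}.\tag{3}$$

(i) Let $\nu_p$ be the restriction of $\nu$ to $(0,p)$, normalized to mass one. We claim that for each $\gamma>0$ there is $\pi(\gamma)>0$ such that, for all $0<p_1\le p_2<p_0$,
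$$\nu_{p_1}\{\chi>\chi(p_2)-\gamma\}\ge\pi(\gamma),\qquad \nu_{p_1}\{\chi<\chi(p_2)+\gamma\}\ge\pi(\gamma).\tag{4}$$
Denote the first probability by $q$. For $0<\varepsilon<\gamma/2$, choose $p\in[p_1,p_2]$ with $\chi(p)>\sup_{[p_1,p_2]}\chi-\varepsilon$. Then $\delta\le\varepsilon$ on $[p_1,p)$, and $\delta\le-\gamma/2$ wherever $\chi(t)\le\chi(p_2)-\gamma$. Thus (2) and (3) give
$$0\le\big[Cq-c(\gamma/2)^{m+1}(1-q)\big]\,\nu(0,p_1)+C\varepsilon^{1/2}\nu(0,p_2).$$
Letting $\varepsilon\downarrow0$ bounds $q$ below in terms of $\gamma$ and $d$ alone. The second inequality in (4) follows by exchanging $F_1$ and $F_2$.

(ii) Let $\chi_*$ be the infimum of $\chi$ on $(0,p_0)$. By the second inequality in (4), it is also the infimum on every $(0,p)$ with $p<p_0$. Suppose that $\chi(p_2)=\chi_*+3\gamma$ for some $p_2$ and some $\gamma>0$. For $0<\varepsilon<\gamma$, choose $p_1<p_2$ with $\chi(p_1)<\chi_*+\varepsilon$, and take $p=p_1$ in (2). Then $\delta\ge-\varepsilon$ everywhere, while by (4) we have $\delta\ge\gamma$ with $\nu_{p_1}$-probability at least $\pi(\gamma)$. Hence
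$$0\ge c\,\gamma^{m+1}\pi(\gamma)-C\varepsilon^{1/2},$$
which is false for small $\varepsilon$. Therefore $\chi$ is constant, and so is $r_1/r_2$. ■

### 2.2 The possible depth distributions

We next find the range of $F\mapsto F_D$ and show that the inverse is continuous.

**Theorem 2.2** *Fix $d\ge2$.*

(i) *If $F$ gives probability zero to every hyperplane, in particular if it satisfies Condition A, then $F_D$ satisfies Condition B.*

(ii) *Every law satisfying Condition B is the depth distribution of exactly one elliptical type.*

(iii) *If $F_n$ and $F$ satisfy Condition A and $H_{F_n}\to H_F$ weakly, then $\sigma_nR_n\to R$ in distribution for suitable $\sigma_n>0$.*

**Proof.** (i) Clearly $D\le1/2$. Fix $0<z<1/2$ and suppose that the convex set $K=\{x:D(x,F)\ge z\}$ has $F(K)\ge1-2z$. Then $K$ has an interior point $x_0$. For a unit vector $v$, let
$$\Sigma_v=\Big\{x:\ \inf_{y\in K}v'y\le v'x\le\sup_{y\in K}v'y\Big\}.$$
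Every closed halfspace meeting $K$ has probability at least $z$, and hyperplanes are null. Hence $F(\Sigma_v)\le1-2z$, and so $F(\Sigma_v\setminus K)=0$. Every point $x$ is interior to some $\Sigma_v$, as we see by taking $v\perp x-x_0$. Thus countably many of these slabs cover $\mathbb R^d$, giving $F(K)=1$. This contradicts $F(K)\le F(\Sigma_v)<1$.

(ii) Let $G$ be a right-continuous quantile function with $0\le G(p)<p$. Suppose first that it takes finitely many values $0=g_1<\dots<g_k$, on successive intervals with endpoints $0=p_0<\dots<p_k=1$. Then $g_j<p_{j-1}$ for $j\ge2$. Set $\rho_1=1$ and solve successively
$$\sum_{i<j}(p_i-p_{i-1})\,\Psi(\rho_j/\rho_i)=g_j,\qquad j=2,\dots,k.\tag{5}$$
As $\rho_j$ decreases from $\rho_{j-1}$ to $0$, the left side increases continuously from $g_{j-1}$ to $p_{j-1}$. So there is a root in $(0,\rho_{j-1})$, and the step function $r$ with values $\rho_j$ solves (1).

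For general $G$, apply this construction to $G_n=\lfloor nG\rfloor/n$, obtaining $r_n$. Given $p\in(0,1)$, choose $p'<p<p''$ with $G$ continuous at $p''$ and $G(p'')<p'$. By (1),
$$p'\,\Psi\big(r_n(p'')/r_n(p')\big)\le G_n(p'')\to G(p'')<p',$$
so $r_n(p')/r_n(p'')$ is bounded in $n$. After normalization at one point, the functions $\log r_n$ are therefore uniformly bounded on compact subintervals of $(0,1)$. By Helly's theorem, a subsequence of $r_n$ converges to a positive finite $r$ at its continuity points. Dominated convergence gives (1) for $r$ and $G$ almost everywhere, and right-continuity gives it everywhere. Uniqueness is Theorem 2.1.

(iii) The last argument uses only that $G_n\to G$ at continuity points. Normalize $r_n$ to agree with $r$ at a fixed continuity point of $r$. By Theorem 2.1, every subsequential limit then equals $r$. ■

Thus the set of possible depth distributions is the same in every dimension $d\ge2$. Among distributions vanishing on hyperplanes, no feature of $F_D$ can reveal a departure from ellipticity.

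### 2.3 The Lorenz curve

The depth-based Lorenz curve [10], [15] is
$$L_{F_D}(p)=\int_0^pG_F(t)\,dt\Big/\int_0^1G_F(t)\,dt .$$
For elliptical $F$ it is defined whenever $R$ is not constant.

**Corollary 2.1** *Let $F$ satisfy Condition A, with $R$ not constant. The types with the same Lorenz curve as $F$ correspond one-to-one to the points of the interval*
$$\{\tau>0:\ \tau G_F(p)<p\text{ for all }p\in(0,1)\}\supset(0,1].$$
*At most one of these types has its center in its support.*

**Proof.** Two Lorenz curves agree exactly when the quantile functions are proportional, so Theorem 2.2 gives the first statement. The center lies in the support exactly when $r(1-)=0$, that is, when $G(1-)=1$. This holds for at most one multiple of $G_F$. ■

The Lorenz curve is therefore a complete affine invariant for elliptical distributions with, for example, a density positive near the center.

## 3 The span of the IF's of the depth quantiles at the normal distribution

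It is convenient to pass to $S=|X|^2/2$. For bounded $u$ on $(0,\infty)$, and for suitably integrable $y$, define
$$Tu(s)=\int_0^1u(s/w^2)\psi(w)\,dw,\qquad I^my(s)=\frac1{\Gamma(m)}\int_s^\infty(\sigma-s)^{m-1}y(\sigma)\,d\sigma .$$
If $u(s)=P(S>s)$, then $Tu(s)=g(\sqrt{2s})$. The substitution $\sigma=s/w^2$ gives
$$Tu(s)=b\,s^{1/2}\,I^my(s),\qquad\text{where } y(s)=s^{-d/2}u(s).\tag{6}$$
At the normal, $u_0$ and $v_0=Tu_0$ are the survival functions of the gamma laws with shapes $d/2$ and $1/2$. Differentiating $G_0(u_0)=v_0$, we obtain
$$G_0'(u_0(s))=b\,s^{-m}.\tag{7}$$
In particular, $G_0$ is convex with $G_0'(0+)=0$, and its inverse $H_0$ is concave.

Let $z=F_D^{-1}(p)$, and let $f_D$ be the density of the depth, with $f_D(z)>0$. By [15, Thm. 2.3], the IF of $F_D^{-1}(p)$ at a point $x$ is $-z+p/f_D(z)$ when $D(x,F)\ge z$, and is otherwise
$$-z+\frac{p-1}{f_D(z)}+P\big(X\in S_x\mid D(X,F)=z\big).$$
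At $F_0$, the set $S_x$ of [15] is, up to a null set, the ball $\{\xi:\xi'x>|\xi|^2\}$ of points whose optimal halfspace contains $x$. With $p=u_0(s)$ and $\rho=\sqrt{2s}$, this IF is therefore given by
$$2\,IF_p(x)=\Psi(\rho/|x|)-G_0(p)-b\,s^{-m}\big(\mathbf 1\{|x|>\rho\}-p\big).\tag{8}$$

Let $\mathcal H$ be the Hilbert space of *radial scores*, that is, of real functions $\ell(S)$ with mean zero and finite variance under $F_0$. It contains every $IF_p$. The score for rescaling is $S-d/2$, which must be orthogonal to every $IF_p$ by affine invariance. Theorem 2.1 suggests that there should be no other such score, but this is true only in low dimension.

**Theorem 3.1** *For $d\ge2$, the orthogonal complement of $\{IF_p:0<p<1\}$ in $\mathcal H$ is spanned by the real and imaginary parts of*
$$\ell_\lambda(S)=\Big(\lambda S-\frac d2\Big)e^{(1-\lambda)S},\qquad \lambda=e^{4\pi ik/(d-1)},\quad k\in\mathbb Z,\quad 0\le12k<d-1.$$
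*It has dimension $1+2\lfloor(d-2)/12\rfloor$, and reduces to the multiples of the scale score if and only if $d\le13$.*

**Proof.** For $\ell\in\mathcal H$, put $A(s)=E[\ell(S)\mathbf 1\{S>s\}]$ and $y(s)=s^{-d/2}A(s)$. Fubini's theorem gives $E[\ell(S)\Psi(\rho/|X|)]=TA(s)$. So by (6) and (8),
$$2E[\ell(S)\,IF_p(X)]=TA(s)-bs^{-m}A(s)=b\,s^{1/2}\,(I^my-y)(s).$$
Thus $\ell$ is orthogonal to every $IF_p$ exactly when $y=I^my$ on $(0,\infty)$.

Suppose that this holds. By the Cauchy–Schwarz inequality $A=O(u_0^{1/2})$, and hence $y(s)=o(e^{-s/2})$ as $s\to\infty$. Applying $I^m$ again gives $y=I^{2m}y$. Since $2m=d-1$ is an integer, this yields the differential equation
$$(-1)^{d-1}y^{(d-1)}=y.$$
So $y$ is a linear combination of the functions $e^{-\lambda s}$ with $\lambda^{d-1}=1$. The decay of $y$ allows only $\operatorname{Re}\lambda>1/2$, that is, $\lambda=e^{i\vartheta}$ with $|\vartheta|<\pi/3$. For these values $I^me^{-\lambda s}=e^{-im\vartheta}e^{-\lambda s}$, so $y=I^my$ further requires $m\vartheta\in2\pi\mathbb Z$. This leaves the stated values of $\lambda$ and their conjugates.

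For $A(s)=s^{d/2}e^{-\lambda s}$ we have $\ell=A'/u_0'=\Gamma(d/2)\,\ell_\lambda$. Conversely, each stated $\ell_\lambda$ is square integrable because $\operatorname{Re}\lambda>1/2$, has mean zero because $A(0)=0$, and satisfies $y=I^my$. Distinct exponentials are linearly independent, which gives the dimension. ■

For $d\ge14$, consider a statistic that is asymptotically linear at $F_0$, with IF in the closed span of (8). By Le Cam's third lemma [14, Ch. 6], it has the same limit law under $F_0$ as under regular $n^{-1/2}$ alternatives with any of the additional scores.

## 4 The modulus of continuity at the normal distribution

We now turn to finite perturbations. Fix $s_*>0$ with $b(2s_*)^{-m}\ge2$, and put $p_*=u_0(s_*)$ and $q=u_0(s_*/2)$. Scale the elliptical distribution $F$ so that $r(p_*)=r_0(p_*)$. With $u(s)=P(S>s)$ under $F$, define
$$W=\log(r/r_0),\qquad y(s)=s^{-d/2}(u(s)-u_0(s)),\qquad Q=Tu-G_0(u).$$
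The scaling gives $W(p_*)=0$, $u(s_*)\le p_*$ and $Tu(s_*)=G_F(p_*)$. Since $g$ is strictly decreasing where positive, we also have
$$u(s)=H_F(Tu(s)-).\tag{9}$$
In this section, constants may also depend on the fixed parameters of the proofs, but not on $F$ or $\varepsilon$.

### 4.1 An upper bound

To treat Kolmogorov distance, Hellinger distance and sampling error together, we introduce

**Condition C.** $|H_F(v)-H_0(v)|\le\varepsilon+\theta\sqrt{H_0(v)}$ for $0\le v\le1$, where $0\le\theta\le\sqrt\varepsilon$.

Assume Condition C, and let $H_F(v-)\le p\le H_F(v)$. Then $x=|p-H_0(v)|$ satisfies $x\le\varepsilon+\theta\sqrt p+\sqrt{\varepsilon x}$, so that
$$|p-H_0(v)|\le3\varepsilon+2\theta\sqrt p.\tag{10}$$
This applies to the pairs $(p,G_F(p))$ and, by (9), to the pairs $(u(s),Tu(s))$. Since $G_0$ is Lipschitz away from $1$, we obtain for small $\varepsilon$
$$\begin{aligned}|G_F(p)-G_0(p)|&\le C(\varepsilon+\theta\sqrt p),&&p\le q,\\ |Q(s)|&\le C\big(\varepsilon+\theta\sqrt{u(s)}\big),&&s\ge s_*,\\ |y(s_*)|&\le C(\varepsilon+\theta).\end{aligned}\tag{11}$$

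We first show that $r$ is close to $r_0$ far into the tail, without a rate.

**Lemma 4.1** *Fix $0<\beta<1$. As $\varepsilon\to0$, we have $W\to0$ uniformly on $[\varepsilon^\beta,q]$, and uniformly over $F$ satisfying Conditions A and C.*

**Proof.** The interval is covered by a fixed number of intervals $J=[p_1,p_2]$ of the form
$$p_1=\varepsilon^{\beta_1},\qquad p_2=\min\{q,\ p_1\varepsilon^{-(1-\beta)/2}\},$$
with $\beta_1\in(0,\beta]$ fixed. Since $W(p_*)=0$, it suffices to show that the oscillation of $W$ on each $J$ tends to zero. By (11),
$$\sup_J|G_F-G_0|\le C\sqrt{\varepsilon p_2}\le Cp_1\varepsilon^{(1-\beta)/4}=o\big(p_1/r_0(p_1)\big).\tag{12}$$
Hence $G_0(p_1)$ and $G_F(p_1)$ are both $o(p_1)$.

Fix $\gamma>0$. Let $B$ be the set of $t<p_1$ at which $r(t)>e^\gamma r(p_1)$ or $r_0(t)>e^\gamma r_0(p_1)$. By (1), its measure is at most $(G_F(p_1)+G_0(p_1))/\Psi(e^{-\gamma})=o(p_1)$. On $(0,p_1)\setminus B$ we have $|W(t)-W(p_1)|\le\gamma$.

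Suppose that $\sup_JW>W(p_1)+2\gamma$. Choose $p\in J$ with $W(p)>W(p_1)+2\gamma$ and $W(p)>\sup_JW-\varepsilon^4$. Put $w=r(p)/r(t)$ and $w_0=r_0(p)/r_0(t)$, so that $w/w_0=e^{W(p)-W(t)}$, and put
$$\tau=\max\Big\{\frac{r(p)}{r(p_1)},\frac{r_0(p)}{r_0(p_1)}\Big\}\ge\frac{r_0(q)}{r_0(p_1)}.$$
For $t<p_1$ we have $\max\{w,w_0\}\le\tau$, and off $B$ we also have $\max\{w,w_0\}\ge e^{-\gamma}\tau$. Lemma 2.1 now gives
$$\Psi(w_0)-\Psi(w)\ge\begin{cases}c\tau,&t\in(0,p_1)\setminus B,\\ -C\tau,&t\in B,\\ -C\varepsilon^2,&p_1\le t<p.\end{cases}$$
Integrating, we find $G_0(p)-G_F(p)\ge(c-o(1))\tau p_1-C\varepsilon^2$. This contradicts (12) for small $\varepsilon$. The same argument, with $w$ and $w_0$ exchanged, excludes $\inf_JW<W(p_1)-2\gamma$. ■

For $0<\eta\le1/2$ and $N>s_*$, consider the bounds
$$u_0((1+\eta)s)\le u(s)\le u_0((1-\eta)s),\qquad s_*\le s\le N.\tag{13}$$
They hold whenever $e^{2|W|}<1+\eta$ on $[u_0((1+\eta)N),q]$. Under (13), the mean value theorem and (7) give
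$$G_0(u)-G_0(u_0)=bs^{-m}(1+\alpha(s))(u-u_0),\qquad|\alpha(s)|\le C\eta.$$
Since $Tu_0=G_0(u_0)$, it follows from (6) that
$$y-I^my=-\alpha y-\frac{Q}{b\sqrt s}\qquad\text{on }[s_*,N].\tag{14}$$

**Lemma 4.2** *Let $1-\kappa_d<a<1$ and $\|h\|=\sup_{s_*\le s\le N}e^{as}|h(s)|$. There are $\eta_0\in(0,(1-a)/4)$ and $C$, independent of $F$ and $N$, such that (13) with $\eta\le\eta_0$ implies*
$$\|y\|\le C\big\{\|Q\|+|y(s_*)|+e^{aN}u_0((1-\eta)N)\big\}.$$

**Proof.** Let $y_N=y\mathbf 1_{[s_*,N]}$ and $h=y_N-I^my_N$ on $[s_*,N]$. Beyond $N$ we have $|u-u_0|\le u_0((1-\eta)N)$, and $T$ is an averaging operator. So (6) and (14) give
$$\|h\|\le C\big\{\eta\|y\|+\|Q\|+e^{aN}u_0((1-\eta)N)\big\}.\tag{15}$$
Iterating $y_N=h+I^my_N$, we obtain
$$y(s)=h(s)+\int_s^Nk(\sigma-s)h(\sigma)\,d\sigma,\qquad k=\sum_{j\ge1}k_{jm},\quad k_\nu(t)=\frac{t^{\nu-1}}{\Gamma(\nu)}.$$
The terms with even $j$ sum to $\tilde k(t)=(2m)^{-1}\sum_{\lambda^{2m}=1}\lambda e^{\lambda t}$, and $k=k_m+\tilde k+k_m*\tilde k$.

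The convolution of $k_m$ with $e^{\lambda t}$ is $O((1+t)^m)$ if $\operatorname{Re}\lambda\le0$. Otherwise it is $\lambda^{-m}e^{\lambda t}+O((1+t)^m)$, where the principal power $\lambda^{-m}$ equals $\pm1$. Hence, with $\lambda_j=e^{2\pi ij/m}$,
$$k(t)=k_m(t)+\frac1m\sum_{|j|<m/4}\lambda_je^{\lambda_jt}+O((1+t)^m).$$
Every term with $j\ne0$ has $\operatorname{Re}\lambda_j\le1-\kappa_d<a$. Thus $k^\circ(t)=k(t)-e^t/m$ satisfies $\int_0^\infty|k^\circ(t)|e^{-at}dt<\infty$.

We may now write $y(s)=Ae^{-s}+z(s)$, where $A=m^{-1}\int_{s_*}^Ne^\sigma h(\sigma)\,d\sigma$ and
$$z(s)=h(s)+\int_s^Nk^\circ(\sigma-s)h(\sigma)\,d\sigma-\frac1m\int_{s_*}^se^{\sigma-s}h(\sigma)\,d\sigma.$$
Since $a<1$, we have $\|z\|\le C\|h\|$. Evaluation at $s_*$ gives $|A|\le C(|y(s_*)|+\|h\|)$, and so $\|y\|\le C(|y(s_*)|+\|h\|)$. Insert (15), and take $\eta_0$ small enough to absorb the term $\eta\|y\|$. ■

**Theorem 4.1** *For every $\zeta>0$ and all sufficiently small $\varepsilon$, Conditions A and C imply*
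$$\Delta(F)\le\varepsilon^{-\zeta}\,(\varepsilon^{\kappa_d}+\theta).$$

**Proof.** Fix $a$ and $\eta$ as in Lemma 4.2, and let $N=(1-2\eta)\log(1/\varepsilon)$. Since $u_0((1+\eta)N)\ge\varepsilon^{1-\eta}$, Lemma 4.1 gives (13) for small $\varepsilon$. In particular $u(s)\le Ce^{-(1-2\eta)s}$ on $[s_*,N]$. Using (11) and $\theta\le\sqrt\varepsilon$, we obtain
$$\|Q\|\le C(\varepsilon^{1-a-\eta}+\theta),\qquad e^{aN}u_0((1-\eta)N)\le C\varepsilon^{1-a-4\eta}.$$
Lemma 4.2 on $[s_*,N]$, and monotonicity beyond $N$, now yield
$$\sup_{s\ge s_*}|u(s)-u_0(s)|\le C(\varepsilon^{1-a-4\eta}+\theta).$$

For $s<s_*$ and small $\varepsilon$, both $Tu(s)$ and $Tu_0(s)$ lie in $[v_0(2s_*),1]$. On this interval $H_0'\le1/2$, by the choice of $s_*$. So (10) gives
$$|u(s)-u_0(s)|\le3\varepsilon+2\theta+\tfrac12\sup|u-u_0|.$$
The preceding bound therefore holds for all $s>0$, with a larger $C$. Finally, take $a$ close to $1-\kappa_d$ and $\eta$ close to $0$. ■

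### 4.2 A lower bound

For $d\ge10$, a change confined to the least deep observations can force a much larger change in the radial law.

**Theorem 4.2** *Let $d\ge10$ and $\zeta>0$. For all sufficiently small $\varepsilon$, there is an $F$ satisfying Condition A such that*
$$G_F=G_0\ \text{ on }[\varepsilon,1)\qquad\text{and}\qquad\Delta(F)\ge\varepsilon^{\kappa_d+\zeta}.$$

**Proof.** Let $\lambda=e^{2\pi i/m}$, so that $\operatorname{Re}\lambda=1-\kappa_d>0$. Fix $a$ and $\eta$ as in Lemma 4.2, with $a-\operatorname{Re}\lambda\le\zeta/10$ and $\eta\le\zeta/10$. Define $M$ by $u_0(M)=\varepsilon$, so that $M\sim\log(1/\varepsilon)$, and put $\delta=e^{-(1+\zeta)M}$.

(i) Take a smooth nonzero $\varphi\ge0$ supported in $[0,1]$, and set
$$G(u_0(s))=v_0(s)+\delta\,\varphi(s-M).$$
For large $M$, the function $G$ is continuous and strictly increasing, with $0<G(p)<p$. By Theorem 2.2 it is $G_F$ for an elliptical $F$, which we scale as above. It agrees with $G_0$ on $[\varepsilon,1)$.

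By (9), $Tu=G(u)$ and $u(s_*)=p_*$. Writing $\hat s=u_0^{-1}(u(s))$, we thus have
$$y(s_*)=0,\qquad Q(s)=\delta\,\varphi(\hat s-M).$$

(ii) By (7), $\sup|H_F-H_0|\le C\delta M^m\le e^{-(1+\zeta/2)M}$. Apply Lemma 4.1 with this last quantity in place of $\varepsilon$, and with $\theta=0$ and $\beta=(1+\zeta/4)^{-1}$. Its interval overlaps $(0,u_0(M+1))$, on which $W$ is constant by Theorem 2.1. So $W\to0$ uniformly on $(0,q]$, and for large $M$ the bounds (13) hold for every $N$.

Put $M'=(1+2\eta)M$. For $s\ge M'$ we have $\hat s>M+1$, so that $Q(s)=0$ and $\hat s/s$ is constant. Letting $N\to\infty$ in Lemma 4.2 gives
$$|y(s)|\le C\delta\,e^{a(M'-s)},\qquad s\ge s_*.\tag{16}$$
On $[s_*,M']$ this implies
$$|u/u_0-1|\le CM^{d/2}\delta e^{M'}\le e^{-\zeta M/2}.$$
The hazard rate of $u_0$ is bounded below on $[s_*/2,\infty)$, so $|\hat s-s|\le Ce^{-\zeta M/2}$ on $[s_*,M']$. Consequently $|\hat s/s-1|\le Ce^{-\zeta M/2}$ for all $s\ge s_*$, and (14) holds on $[s_*,\infty)$ with $|\alpha|\le Ce^{-\zeta M/2}$.

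(iii) Multiply (14) by $e^{\lambda s}$ and integrate over $[s_*,\infty)$. For the two terms on the right we have, by (ii),
$$\Big|\int e^{\lambda s}\alpha y\,ds\Big|\le C\delta e^{aM'-\zeta M/2}\le C\delta e^{(\operatorname{Re}\lambda-\zeta/5)M}$$
and
$$\int e^{\lambda s}\frac{Q(s)}{\sqrt s}\,ds=\frac{\delta e^{\lambda M}}{\sqrt M}\Big(\int_0^1e^{\lambda t}\varphi(t)\,dt+o(1)\Big).$$
The integral of $e^{\lambda t}\varphi(t)$ has positive real part, so the second term dominates.

For the left side, use Fubini's theorem, which (16) justifies, and the identity $\int_{-\infty}^\sigma e^{\lambda s}k_m(\sigma-s)\,ds=e^{\lambda\sigma}$. These give
$$\int_{s_*}^\infty e^{\lambda s}(y-I^my)\,ds=\int_{s_*}^\infty y(\sigma)\int_{-\infty}^{s_*}e^{\lambda s}k_m(\sigma-s)\,ds\,d\sigma .$$
The inner integral is $O(\sigma^{m-1})$, and $\sigma^{m-1-d/2}=\sigma^{-3/2}$ is integrable at infinity. So the left side is at most $C\sup|u-u_0|$ in modulus. We conclude that
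$$\sup|u-u_0|\ge cM^{-1/2}e^{-(\kappa_d+\zeta)M}=\varepsilon^{\kappa_d+\zeta+o(1)}.$$

(iv) Suppose that $\sup_s|u(s)-u_0(\sigma s)|=x$ is small. Evaluation at $s_*$ gives $|\log\sigma|\le Cx$, and hence $\sup|u-u_0|\le Cx$. Thus $\Delta(F)\ge c\sup|u-u_0|$. As $\zeta$ is arbitrary, the proof is complete. ■

### 4.3 The exact exponents

Let $\omega_K(\varepsilon)$ be the supremum of $\Delta(F)$ over all $F$ satisfying Condition A with $\sup|H_F-H_0|\le\varepsilon$. Define $\omega_H(\varepsilon)$ in the same way using Hellinger distance, that is, the $L^2$ distance between square roots of densities. Moduli of the latter kind govern rates of estimation; see Donoho and Liu [7].

**Theorem 4.3** *For every $d\ge2$, as $\varepsilon\to0$,*
$$\omega_K(\varepsilon)=\varepsilon^{\kappa_d+o(1)},\qquad\omega_H(\varepsilon)=\varepsilon^{\min\{1,\,2\kappa_d\}+o(1)}.$$
*The first exponent equals $1$ exactly when $d\le9$, and the second exactly when $d\le13$.*

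**Proof.** The upper bound for $\omega_K$ is Theorem 4.1 with $\theta=0$. Hellinger distance at most $\delta$ implies
$$\sup\big|\sqrt{H_F}-\sqrt{H_0}\big|\le\delta,\tag{17}$$
and (17) implies Condition C with $\varepsilon=4\delta^2$ and $\theta=2\delta$. This gives the upper bound for $\omega_H$.

The depth distribution in Theorem 4.2 is within $\varepsilon$ of the normal one in total variation. It is therefore within $\varepsilon$ in Kolmogorov distance and within $\sqrt{2\varepsilon}$ in Hellinger distance. For $d\ge10$ this gives the lower bounds with exponents $\kappa_d$ and $2\kappa_d$.

It remains to show that both moduli are at least $c\varepsilon$ for every $d\ge2$. Take a smooth $\varphi$ with compact support in $(0,1)$ and $\varphi(1/2)=1$. For small $\delta>0$, Theorem 2.2 provides an elliptical $F$ with $H_F=H_0+\delta\varphi$, and both distances are $O(\delta)$. For any scaling of $F$, choose $s$ with $Tu(s)=1/2$. By (9) and the concavity of $H_0$,
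$$\delta=u(s)-H_0(\tfrac12)\le|u(s)-u_0(s)|+|H_0(Tu_0(s))-H_0(\tfrac12)|\le3\sup|u-u_0|.$$
Hence $\Delta(F)\ge\delta/3$. ■

The Hellinger threshold is the same as the threshold for the IF's in Theorem 3.1.

### 4.4 Estimation from the sample depths

Let $X_1,\dots,X_n$ be a sample from a distribution vanishing on hyperplanes, with empirical distribution $F_n$. Put
$$k_i=nD(X_i,F_n),\qquad\hat D_i=(k_i-1)/(n+1).$$
Almost surely, some linear projection separates all the points. The point of rank $j$ in this projection has $k_i\le\min\{j,n+1-j\}$. Thus $\hat D_i<1/2$, and at least $\min\{2k,n\}$ of the $k_i$ are at most $k$. Taking $k=\lceil(n+1)z\rceil$ shows that the empirical law of the $\hat D_i$ satisfies Condition B.

Let $\hat F_n$ be the elliptical type with this depth distribution. It is computed by the recursion (5), and requires no estimate of location or scatter.

**Corollary 4.1** *Let $d\ge2$ and let $F$ vanish on hyperplanes. Almost surely, $\hat F_n$ converges weakly, after rescaling, to the elliptical type having the depth distribution of $F$. Under Condition A this is the type of $F$ itself. If $F$ is nonsingular normal, then for every $\zeta>0$,*
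$$\Delta(\hat F_n)=O_P\big(n^{-\min\{1/2,\,\kappa_d\}+\zeta}\big).$$

**Proof.** By uniform consistency of the sample depth and the Glivenko–Cantelli theorem, the empirical law of the $\hat D_i$ converges weakly to $F_D$ almost surely. Theorem 2.2 gives the first two statements.

Let $F$ be normal and $\delta_n=\sqrt{(\log n)/n}$. Applying (18) of the Appendix to halfspaces, and using $|\hat D_i-k_i/n|\le2/n$, we obtain
$$\max_i\Big|\sqrt{2\hat D_i}-\sqrt{2D(X_i,F)}\Big|=O_P(\delta_n).$$
Applying (18) to the nested sets $\{2D(\cdot,F)\le v\}$ shows that the empirical cdf $H_n$ of the $2D(X_i,F)$ satisfies $\sup|\sqrt{H_n}-\sqrt{H_0}|=O_P(\delta_n)$.

By concavity $H_0(v)\ge vH_0'(v)$. Together with (7), this gives
$$0\le\frac{d}{dt}\sqrt{H_0(t^2)}\le\sqrt{H_0'(t^2)}\le C\log^{m/2}(1/t),\qquad0<t<1.$$
These three bounds show that $\hat F_n$ satisfies (17) with $\delta=O_P(\delta_n\log^{m/2}n)$. Now apply Theorem 4.1. ■

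For $d\le13$, the sample depths alone thus recover the normal radial law at the root-$n$ rate, up to a factor $n^\zeta$. For $d\ge14$, Theorem 4.2 with $\varepsilon=1/(n\log n)$ gives types at distance at least $n^{-\kappa_d-\zeta}$ from the normal which $n$ independent draws from $F_D$ cannot asymptotically distinguish from it. That lower bound concerns population depths. We do not prove a corresponding lower bound for the joint law of the sample depths.

## 5 Appendix: Standard facts used above

The halfspace depth is affine invariant, its upper level sets are closed and convex, and $\sup_x|D(x,F_n)-D(x,F)|\to0$ almost surely [6], [16]. For spherical $F$, the probability of a halfspace is a nonincreasing function of its signed distance from the origin. This gives the formula $2D(x,F)=g(|x|)$ of Section 1.

Let $\mathcal C$ be a Vapnik–Červonenkis class, such as the halfspaces or a nested family of sets. The relative deviation inequalities [3, Thm. 5.1] state that the positive parts of
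$$\frac{F(C)-F_n(C)}{\sqrt{F(C)}}\qquad\text{and}\qquad\frac{F_n(C)-F(C)}{\sqrt{F_n(C)}}$$
are $O_P(\sqrt{(\log n)/n})$, uniformly over $C\in\mathcal C$. Consequently
$$\sup_{C\in\mathcal C}\Big|\sqrt{F_n(C)}-\sqrt{F(C)}\Big|=O_P\Big(\sqrt{(\log n)/n}\Big).\tag{18}$$

The operator $I^m$ is the Weyl fractional integral. On exponentially decaying functions it satisfies $I^mI^m=I^{2m}$, by Fubini's theorem and the beta integral. For $\operatorname{Re}\lambda>0$ it maps $e^{-\lambda s}$ to $\lambda^{-m}e^{-\lambda s}$, with the principal power.

For $d\ge2$, the gamma survival functions of Section 3 satisfy $v_0(s)\le e^{-s}\le u_0(s)$, and $u_0(s)=e^{-s+o(s)}$ as $s\to\infty$. In particular $r_0(p)\sim\sqrt{2\log(1/p)}$ as $p\to0$. The hazard rate $-u_0'/u_0$ is positive and continuous on $(0,\infty)$, and tends to $1$ at infinity.
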